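# Sharp Limits to Exact Trajectory Tracking for a Variable Pitch Quadrotor with a Failed Rotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which position trajectories a variable pitch quadrotor can follow exactly after losing a rotor. We use the model of Simha, Vadgama and Raha, with constant rotor speed, rotor drag torque quadratic in the pitch, and quadratic rotational drag. The thrust axis is assumed to be a principal axis of inertia and a symmetry axis of the drag. We find an explicit limit $s_*\in(0,\infty]$ on the turn rate of the thrust direction. Every smooth reference with bounded derivatives that stays away from free fall and below this limit can be followed exactly after a finite time, from every initial state, with bounded inputs. Above the limit, by any margin, there is a periodic reference that no input can follow for one period, because the spin escapes to infinity. If $s_*=\infty$, as for a symmetric airframe, the least peak rotor thrust on a sufficiently large circle flown at a high angular rate $\nu$ is of order $\nu^3e^{\lambda\nu^2}$, with $\lambda>0$ explicit. Four rotors need only order $\nu^2$. Finally, on a periodic reference, rotors with slew limit $L\ge1$ and less thrust than exact tracking requires leave a persistent error of at least $cL^{-4}$ under every controller.

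## I. Introduction

A quadrotor that has lost one rotor is usually flown by giving up its heading. The three remaining inputs steer the thrust axis and set the net thrust, while the body spins about that axis. Aerodynamic drag is relied on to keep the spin finite.

Simha, Vadgama and Raha [1] applied this strategy to variable pitch rotors [2], which can produce thrust of either sign. Their main theorem asserts almost global convergence to an arbitrarily small neighborhood of a smooth reference, with bounded net thrust and no restriction on how fast the reference turns. The spin is not part of their stability analysis. In their simulation it levels off.

It is natural to try to improve this result to convergence to zero error, with bounded and slew-limited inputs at each rotor. We determine when that is possible. The difficulty is a feedback loop inside the vehicle. Tilting a spinning body takes a torque proportional to the spin. The blade pitch that supplies this torque creates a yaw torque quadratic in the spin, which is the same order as the drag meant to contain it.

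Under assumption (3) below, and for the references defined in Section II-B, we prove the following.

- **A sharp turn-rate limit.** Every reference with turn rate below an explicit $s_*$ can be joined from any state and then followed exactly, using a bounded, Lipschitz open-loop input. For every $s>s_*$, some periodic reference with turn rate at most $s$ cannot be followed exactly from any state (Theorem 3.5).
- **An exponential cost for every airframe.** Exact tracking of large, fast circles needs rotor thrust exponential in the squared angular rate. When $s_*=\infty$, we determine the least thrust up to a constant factor (Theorem 3.6).
- **An error floor for every controller.** On periodic references, these thrust bounds also govern asymptotic tracking with slew-limited pitch (Theorem 3.7).

### A. Related work

Spinning flight after rotor loss was developed for fixed pitch rotors in [3] and [4], and agile tracking was demonstrated in [7]. The closest results concern the internal dynamics. Sun, Wang, Chu and de Visser [5] find them stable for a single rotor failure. Al Lawati and Akhtar [6] give a locally convergent path following law with bounded yaw motion. These works take the drag torque of a rotor to be proportional to its thrust, so the quadratic loop described above is absent.

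With variable pitch, heading control can be recovered if rotor speed is an additional input [8], [9]. That input is not used in [1] or here. Pitch faults on a centrally powered vehicle are treated by linear design in [10]. A different obstruction to exact tracking, caused by a propeller reversing through zero speed, appears in [11]. We know of no earlier turn-rate threshold or exponential thrust bound for flight on three rotors.

Three classical ideas are used. Exact tracking is reduced to zero dynamics [12], whose behavior is known to obstruct asymptotic tracking [13]. Lemma 3.2 is a first-order averaging transformation [14]. The proof of Theorem 3.7 uses interpolation of Landau–Kolmogorov type.

### B. Proposed approach

A position trajectory fixes the net thrust and the thrust axis up to a common sign. What remains is a second-order equation for the spin angle, with no input left in it. Averaging this equation at high spin gives $s_*$. To defeat all initial states at once, we insert a short maneuver that throws every solution into the escaping region. On a circle, the equation becomes a scalar equation in the phase, which can be estimated from both sides.

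Section II gives the model, Section III the results and proofs, and Section IV a numerical example.

## II. Problem Formulation

### A. Quadrotor Dynamics

With position $x$, attitude $R\in SO(3)$ and body angular velocity $\Omega$, the model of [1] is

$$
\begin{gathered}
m\ddot x=-mge_3+fRe_3,\qquad \dot R=R\hat\Omega,\\
J\dot\Omega=J\Omega\times\Omega+h\,\Omega\times e_3-|\Omega|K\Omega+M .
\end{gathered}\tag{1}
$$

The constant $h$ is the net angular momentum of the rotors. The signed thrusts $T_1,T_2,T_3$ produce

$$
\begin{gathered}
f=T_1+T_2+T_3,\qquad M_1=d(T_1-T_2-T_3),\qquad M_2=d(T_1+T_2-T_3),\\
M_3=D(T_1)-D(T_2)+D(T_3),\qquad D(T)=c_0+c_1T+c_2T^2 ,
\end{gathered}\tag{2}
$$

where $c_0,c_1\ge0$ and $c_2,d>0$. This is the pitch law of [1], since thrust is proportional to pitch at constant rotor speed. A *motion* is a solution of (1)–(2) with locally bounded measurable thrusts.

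Throughout, $J$ is the inertia tensor of a rigid body, and

$$
J=\begin{bmatrix}J_h&0\\0&J_3\end{bmatrix},\quad
J_h=\begin{bmatrix}J_1&J_{12}\\J_{12}&J_2\end{bmatrix},\quad
K=\operatorname{diag}(k_h,k_h,k),\quad k_h,k>0. \tag{3}
$$

This includes the diagonal inertia of the analysis in [1] and the drag matrix of its simulations. The moments of inertia about the two arms differ by $2|J_{12}|$.

Write $\Omega=(\omega,r)$ and $M=(M_h,M_3)$, with $\omega,M_h\in\mathbb R^2$. We call $r$ the *spin*. The quantities $f$ and $M_h$ may serve as inputs, because

$$
2T_1=f+M_1/d,\qquad 2T_2=(M_2-M_1)/d,\qquad 2T_3=f-M_2/d. \tag{4}
$$

For $\xi\in\mathbb R^2$, put $\ell(\xi)=\xi_1-\xi_2$ and $\Pi(\xi)=\xi_1\xi_2$. Substituting (4) in (2) gives

$$
M_3=c_0+c_1f+\frac{c_2}{2}f^2+\frac{2c_1+c_2f}{2d}\,\ell(M_h)+\gamma\,\Pi(M_h),
\qquad \gamma=\frac{c_2}{2d^2}. \tag{5}
$$

We also use the energy identity

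$$
\frac{d}{dt}\,\tfrac12\Omega^TJ\Omega=\Omega\cdot M-|\Omega|\,\Omega^TK\Omega. \tag{6}
$$

### B. References and Vehicle Constants

**Definition.** A *reference* is a smooth curve $x_d:\mathbb R\to\mathbb R^3$, bounded together with each of its derivatives, such that $F_d=m(\ddot x_d+ge_3)$ is bounded away from zero. Put $f_d=|F_d|$ and $q_d=F_d/f_d$. The *turn rate* and the *least peak thrust* of $x_d$ are

$$
s(x_d)=\sup_t|\dot q_d(t)|,\qquad T^*(x_d)=\inf\ \sup_{t\in\mathbb R}\ \max_i|T_i(t)|.
$$

The infimum is over all motions on $\mathbb R$ with $x\equiv x_d$, and is $\infty$ if there are none.

For $\sigma=\pm1$, define

$$
\chi_\sigma=4J_{12}J_3+2\sigma k_h(J_1-J_2),\qquad
\Delta=k_h^2+J_3^2-(J_1-J_2)^2-4J_{12}^2 .
$$

The eigenvalues of $J_h$ differ by at most $J_3$, by the triangle inequality for principal moments. Hence $\Delta\ge k_h^2>0$. Let

$$
\chi=\max(\chi_+,-\chi_-)=4|J_{12}|J_3+2k_h(J_1-J_2).
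$$

The constants in our results are

$$
s_*=\begin{cases}2d\sqrt{k/(c_2\chi)},&\chi>0,\\ \infty,&\chi\le0,\end{cases}
\qquad
\lambda_\sigma=\frac{\gamma}{2J_3}\left[\Delta+\chi_\sigma\Big(\frac\pi2+\arctan\frac{\chi_\sigma}{\Delta}\Big)\right]. \tag{7}
$$

Both $\lambda_\sigma$ are positive, as (16) will show. We call the airframe *symmetric* if $J_1=J_2$ and $J_{12}=0$. In that case $s_*=\infty$ and

$$
\lambda_+=\lambda_-=\frac{c_2(J_3^2+k_h^2)}{4d^2J_3}.
$$

## III. Limits of Trajectory Tracking

### A. Spin Dynamics along a Reduced Attitude Trajectory

Let $q(t)$ be a smooth curve on the unit sphere. Choose $P(t)\in SO(3)$ with $Pe_3=q$ and $\dot P=\widehat{(q\times\dot q)}P$. The body angular velocity of this frame has the form $(p,0)$, with $p\in\mathbb R^2$ and $|p|=|\dot q|$. Conversely, $p$ and an initial frame determine $q$.

Let $S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $N=SJ_h-J_hS-J_3S$. Put

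$$
N_\sigma=N+\sigma k_hI=\begin{bmatrix}\sigma k_h-2J_{12}&J_3+J_1-J_2\\ J_1-J_2-J_3&\sigma k_h+2J_{12}\end{bmatrix}.
$$

The rows of $N_\sigma$ have inner product $\chi_\sigma$, and its determinant is $\Delta$. With $e_1=(1,0)$, it follows that for some constant angle $\alpha_\sigma$,

$$
\Pi(N_\sigma e^{-\phi S}e_1)=\tfrac12\chi_\sigma+\tfrac12\sqrt{\chi_\sigma^2+\Delta^2}\,\cos(2\phi-\alpha_\sigma). \tag{8}
$$

**Lemma 3.1.** Let $f$ and $q$ be smooth. The attitude motions with net thrust $f$ and $Re_3=q$ are exactly the curves $R=P\exp(\psi\hat e_3)$ with

$$
\dot\psi=r,\qquad J_3\dot r=M_3-(S\omega)\cdot J_h\omega-k|\Omega|r. \tag{9}
$$

Here $\omega=e^{-\psi S}p$, the torque $M_3$ is given by (5), and

$$
M_h=rN\omega+k_h|\Omega|\omega+J_he^{-\psi S}\dot p+hS\omega. \tag{10}
$$

If a motion follows a reference on an interval, then $(f,q)=\pm(f_d,q_d)$ almost everywhere there, with a constant sign. Changing that sign replaces $(p_1,p_2)$ by $(p_1,-p_2)$.

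**Proof.** Differentiating $R$ gives $\omega=e^{-\psi S}p$ and $r=\dot\psi$, so that $\dot\omega=-rS\omega+e^{-\psi S}\dot p$. The first two components of Euler's equation in (1) are then (10), and the third is (9). Conversely, a solution of (9) defines thrusts through (10) and (4).

If $x=x_d$, then $fq=F_d$ almost everywhere. Since $q$ is continuous and $F_d\ne0$, the sign is constant. A frame for $-q_d$ is $P\operatorname{diag}(1,-1,-1)$, which gives the last claim. ∎

We refer to the two signs as the *upright* and *inverted* branches. Put

$$
\kappa=k/J_3,\qquad \mu_\sigma=\sigma\gamma\chi_\sigma/(2J_3).
$$

For $s\ge0$, the condition $s<s_*$ says exactly that $\mu_\sigma s^2<\kappa$ for both signs.

**Lemma 3.2.** There are trace-free quadratic forms $H_\pm$ on $\mathbb R^2$ with the following property. If $|f|,|p|,|\dot p|\le B$, then along (9), whenever $\sigma r\ge1$,

$$
\frac{d}{dt}\big(\log|r|-H_\sigma(\omega)\big)=(\mu_\sigma|p|^2-\kappa)|r|+O(1). \tag{11}
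$$

The $O(1)$ term is bounded by a polynomial in $B$. Equivalently, $w=e^{H_\sigma(\omega)}/|r|$ satisfies

$$
\dot w=(\kappa-\mu_\sigma|p|^2)\,e^{H_\sigma(\omega)}+O(w). \tag{12}
$$

**Proof.** Since $0\le|\Omega|-|r|\le B$, equation (10) gives $M_h=rN_\sigma\omega+O(1)$. By (5) and (9),

$$
\frac{d}{dt}\log|r|=\frac{\gamma}{J_3}\Pi(N_\sigma\omega)\,r-\kappa|r|+O(1).
$$

By (8), $(\gamma/J_3)\Pi(N_\sigma\omega)=\sigma\mu_\sigma|\omega|^2+Q_\sigma(\omega)$ with $Q_\sigma$ trace-free. A trace-free form is a pure second harmonic in the angle. Hence there is a trace-free $H_\sigma$ with $\partial_\psi H_\sigma(e^{-\psi S}p)=Q_\sigma(e^{-\psi S}p)$. Then $\frac{d}{dt}H_\sigma(\omega)=rQ_\sigma(\omega)+O(1)$, and subtraction gives (11). ∎

**Lemma 3.3.** Suppose that $f,p,\dot p$ are bounded and $\sup|p|<s_*$ on an interval starting at $t_0$. Then every solution of (9) starting at $t_0$ exists and has bounded spin on the whole interval. For $t\ge t_0+1$, the bound is independent of the initial state.

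**Proof.** Define $w$ with $\sigma=\operatorname{sign}r$, and put $w=\infty$ when $r=0$. The factor $e^{H_\sigma(\omega)}$ lies between two positive constants. By (12), there are $w_0,c>0$ such that $\dot w\ge c$ whenever $w\le w_0$. Therefore

$$
w(t)\ge\min\{w_0,\ w(t_0)+c(t-t_0)\},
$$

which gives both claims. ∎

### B. The Turn-Rate Limit for Position Tracking

The next lemma concerns only the translational equation.

**Lemma 3.4.** Let $x_d$ be a reference with $s(x_d)<s$. Let $(x,f,q)$ be a smooth solution of $m\ddot x=fq-mge_3$ up to time $t_1$, with $f(t_1)>0$ and $|\dot q(t_1)|<s$. It has a smooth continuation with $f>0$, with $\sup_{t\ge t_1}|\dot q|<s$, and with $x=x_d$ for all large $t$.

**Proof.** Extend $q$ slightly past $t_1$ and smoothly slow its time parameter to a halt. Choose $t_2$ large, and move $q$ slowly along a great circle so that it comes to rest at $q_d(t_2)$ before time $t_2-1$.

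Continue with $q=q_d(\vartheta(t))$. Here $\vartheta$ is smooth with $0\le\dot\vartheta\le1$, equal to $t_2$ for $t\le t_2-1$, and equal to $t$ for $t\ge t_3:=t_2+1$. Meanwhile, bring $f$ to $f_d$ through positive values. After $t_3$, the error $e=x-x_d$ is affine in $t$.

Multiply $e$ by $\zeta((t-t_3)/\Theta)$, where $\zeta$ is a smooth cutoff equal to $1$ near $0$ and to $0$ beyond $1$. The second and third derivatives of the new error are $O(1/\Theta)$. For large $\Theta$, the force $F_d+m\ddot e$ is thus uniformly $C^1$-close to $F_d$. Its length and direction give the required $f$ and $q$. ∎

**Theorem 3.5.** Consider a vehicle (1)–(3).

**(a)** Let $x_d$ be a reference with $s(x_d)<s_*$. From every initial state there is a motion with bounded angular velocity and bounded, Lipschitz thrusts such that $x=x_d$ after a finite time.

**(b)** Let $s>s_*$. There is a periodic reference with $s(x_d)\le s$, and a time interval shorter than its period, such that no motion satisfies $x=x_d$ on that interval. In particular, $T^*(x_d)=\infty$.

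**Proof of (a).** Fix $s$ with $s(x_d)<s<s_*$, and hold $f=mg$. Apply a smooth pulse of $M_1$ of duration $\delta$, followed by one of $M_2$. Give them fixed shapes, scaled so that $\int M_h\,dt=-J_h\omega(0)$.

The pulses do not overlap, so $\Pi(M_h)\equiv0$. By (5), $\int|M|\,dt$ stays bounded as $\delta\to0$. By (6), so does $\Omega$. Integrating (1) now gives $\omega(2\delta)=O(\delta)$, so $|\dot q(2\delta)|<s$ for small $\delta$.

Continue $(x,f,q)$ by Lemma 3.4, and continue the spin by (9). Lemma 3.3 bounds $r$, and then (9) bounds $\dot r$. By (10) and (4), the thrusts are bounded and Lipschitz.

**Proof of (b).** Take $\sigma=1$ if $J_{12}\ge0$, and $\sigma=-1$ otherwise. Then $\mu_\sigma s_*^2=\kappa$.

We specify the reference through $f$ and $p$, starting from hover at the origin. Begin with the base profile $f=mg$, $p=(b(t),0)$, where $b$ is smooth and

$$
b=0\ \text{ for }t\le-3,\qquad 0\le b<s_*\ \text{ for }t<0,\qquad s_*<b<s\ \text{ on }(0,1].
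$$

All estimates below hold on both branches and for every value of $\psi$.

*Step 1: a large spin near time $0$ escapes.* Let $0<\eta<1$ and $t_0\in[-\eta,0]$. As long as $\sigma r\ge1$, equation (12) gives

$$
e^{-Ct}w(t)\le e^{-Ct_0}w(t_0)+\int_{t_0}^te^{-C\tau}(\kappa-\mu_\sigma b^2)e^{H_\sigma(\omega)}\,d\tau .
$$

The integrand is bounded, and it is negative on $(0,1]$. So the integral is at most $C'\eta$ for all $t\le1$, and at most $C'\eta-c'$ for $t=1$. The constants $C',c'>0$ are independent of $\eta$ and of the solution.

Choose $\eta$ small and $r_1$ large. If $\sigma r(t_0)\ge r_1$, then $w$ stays so small that $\sigma r>1$ persists. A solution that reached time $1$ would have $w(1)<0$, which is impossible.

*Step 2: all solutions have bounded spin at time $-\eta$.* On $[-3,-\eta]$ we have $\max b<s_*$. By Lemma 3.3, there is $r_2$ such that every solution on this interval has $|r(-\eta)|\le r_2$.

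*Step 3: a short maneuver makes all these spins large.* Choose smooth functions $\zeta_0,\zeta_1,\zeta_2$ compactly supported in $(0,1)$. Require $\zeta_0\ge0$, disjoint supports for $\zeta_1$ and $\zeta_2$, and

$$
\int\zeta_0^2=\int(\zeta_1')^2=\int(\zeta_2')^2=1.
$$

For $0<\delta<\eta$, put $\tau=(t+\eta)/\delta$ and add to $(f,p)$ the perturbation

$$
(\tilde f,\tilde p)=\begin{cases}\big(A\delta^{-1/2}\zeta_0(\tau),\ 0\big),&\sigma=1,\\[2pt]
\big(0,\ A\delta^{1/2}(\zeta_1(\tau),\zeta_2(\tau))\big),&\sigma=-1.\end{cases}
$$

Fix $A$ and let $\delta\to0$. On the window $[-\eta,-\eta+\delta]$, and while $|r|$ is below a fixed bound $r_3$, equations (5), (9) and (10) give

$$
J_3\dot r=\frac{c_2}{2}\tilde f^2+\gamma\,\Pi\big(J_he^{-\psi S}\dot{\tilde p}\big)+O(\delta^{-1/2}).
$$

The first two terms have $L^1$ norm at most $CA^2$, with $C$ independent of $\delta$ and $r_3$. The remainder integrates to $O(\delta^{1/2})$. Take $r_3=r_2+CA^2/J_3+1$. For small $\delta$, the bound $|r|<r_3$ then holds throughout the window, and $\psi$ changes by $O(\delta)$.

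In the second case, $\int\dot{\tilde p}\,\dot{\tilde p}^{T}dt=A^2I$. This matrix is unchanged by the rotation $e^{-\psi S}$ and by the reflection that passes to the inverted branch. Also $(J_h^2)_{12}=J_{12}(J_1+J_2)$. Uniformly over all solutions, therefore,

$$
J_3\big(r(-\eta+\delta)-r(-\eta)\big)\longrightarrow
\begin{cases}c_2A^2/2,&\sigma=1,\\ \gamma A^2J_{12}(J_1+J_2),&\sigma=-1.\end{cases}
$$

In both cases the limit has sign $\sigma$. Choose $A$ large and then $\delta$ small. Every solution now has $\sigma r(-\eta+\delta)\ge r_1$, and the reference still has $f>0$ and $|p|<s$. After the window the base profile applies, so by Step 1 no solution of (9) exists on all of $[-3,1]$.

*Step 4: closing the reference.* From time $1$, use Lemma 3.4 to return to hover at the origin with turn rate below $s$. Repeat the maneuver periodically. By Lemma 3.1, no motion follows this reference on $[-3,1]$. ∎

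**Remark 1.** The obstruction is caused by the failure. If the fourth rotor is restored, (5) becomes

$$
M_3=(c_1+c_2f/2)\,y+\gamma\,\Pi(M_h),
$$

where $y=T_1-T_2+T_3-T_4$ is a free input. Every reference can then be followed with $r\equiv0$ and bounded thrusts.

### C. The Least Rotor Thrust on a Circle

Theorem 3.5(a) does not say how large the thrusts must be. We answer this for the horizontal circles

$$
x_{\varrho,\nu}(t)=\varrho(\cos\nu t,\sin\nu t,0).
$$

For $\varrho,\nu\ge1$, the formula in Remark 1 shows that four rotors need thrust $O(\varrho\nu^2)$.

**Theorem 3.6.** For every vehicle (1)–(3) there are $c,C,\varrho_0,\nu_0>0$ such that (a) and (b) hold whenever $\varrho\ge\varrho_0$ and $\nu\ge\nu_0$.

**(a)** $T^*(x_{\varrho,\nu})\ge c\,\varrho\nu^3\exp\big(\min(\lambda_+,\lambda_-)\nu^2\big)$.

**(b)** If $s_*=\infty$, then

$$
c\,\varrho\nu^3e^{\lambda_+\nu^2}\le T^*(x_{\varrho,\nu})\le C\,\varrho\nu^3e^{\lambda_+\nu^2}.
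$$

**(c)** If $2J_{12}J_3>k_h|J_1-J_2|$, then circles already realize the turn-rate limit. For every $\nu_1>s_*$ there is $\varrho_1$ such that $T^*(x_{\varrho,\nu})=\infty$ for all $\nu\ge\nu_1$ and $\varrho\ge\varrho_1$.

**Proof.** Let $\nu\ge\nu_1$, taking $\nu_1=1$ in (a) and (b), and let $\varrho$ be large. Constants depend only on the vehicle and on $\nu_1$.

*Reduction to a scalar equation.* On either branch, $f=\varsigma F$ with $\varsigma=\pm1$ and $F=m\sqrt{g^2+\varrho^2\nu^4}$. The vector $q_d$ moves on a circle of colatitude $\theta$, where $\cos\theta=mg/F$. Its speed is $s=\nu\sin\theta$ and its geodesic curvature is $\cot\theta$. Thus $\dot p=nSp$ for a constant $n$, with

$$
|n|=\nu\cos\theta\le g/(\varrho\nu),\qquad s^2=\nu^2-n^2.
$$

In particular, $s\ge\nu/2$ for large $\varrho$.

Write $\omega=s\,e^{-\phi S}e_1$ and $u=\dot\phi=r-n$. Equation (9) is autonomous in $(\phi,u)$. Put $\sigma=\operatorname{sign}u$, with either choice at $u=0$, and define

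$$
z=\frac{s|u|}{dF},\quad \Lambda=\frac{\gamma s^2}{J_3},\quad v=N_\sigma e^{-\phi S}e_1,\quad G=\Pi(v),\quad \beta=\varsigma\sigma\,\ell(v).
$$

The function $G(\phi)$ has period $\pi$, while $\beta(\phi+\pi)=-\beta(\phi)$.

Since $\big||\Omega|-|u|\big|\le2\nu$, equation (10) gives $M_h=usv+O(\nu^2)$. Hence

$$
\xi:=\frac{M_h}{d\,f}=\varsigma\sigma zv+O(1/\varrho).
$$

Because $N_\sigma$ is invertible, (4) implies

$$
c\,\varrho\nu^2(1+z)\le\max_i|T_i|\le C\varrho\nu^2(1+z). \tag{13}
$$

In these variables, (5) reads

$$
M_3=\tfrac12c_2F^2\big(1+\ell(\xi)+\Pi(\xi)\big)+c_0+c_1f\big(1+\ell(\xi)\big).
$$

Also $|\Omega|r=|u|u+O(Fz+\nu^2)$ and $(S\omega)\cdot J_h\omega=O(\nu^2)$. Consequently

$$
J_3\dot u=\tfrac12c_2F^2\big(1+\beta z+Gz^2+E\big)-k|u|u,\qquad |E|\le\eta(1+z),\quad \eta=C/\varrho. \tag{14}
$$

Take $\eta\le1/2$. Where $u\neq0$, we may use $\phi$ as the independent variable, and obtain

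$$
\frac{dz}{d\phi}=(\Lambda G-\sigma\kappa)z+\Lambda W,\qquad
W=\beta+\frac{1+E}{z}\ \ge\ \beta-\eta+\frac1{2z}. \tag{15}
$$

Moreover, $W\le C$ when $z\ge1$.

By (14), there is $z_0\in(0,1)$ such that $\dot u\ge cF^2$ whenever $z\le z_0$. Let $u_0=dFz_0/s$. A solution defined on $\mathbb R$ must then have either $u\le-u_0$ for all $t$, or $u\ge u_0$ for all large $t$. In both cases $z$ solves (15), with constant $\sigma$, on a half-line $\phi\ge\phi_*$. In the first case this half-line is traversed as $t\to-\infty$.

*The accelerating arc.* By (8), modulo $\pi$, the function $G$ is positive on a single arc $(\phi_0,\phi_1)$, whose endpoints are simple zeros. The arc has length $\pi/2+\arctan(\chi_\sigma/\Delta)$. Put $\Gamma(\phi)=\int_{\phi_0}^\phi G$ and $\Gamma_1=\Gamma(\phi_1)$. Integrating (8) gives

$$
0<\Gamma_1=\frac12\left[\Delta+\chi_\sigma\Big(\frac\pi2+\arctan\frac{\chi_\sigma}{\Delta}\Big)\right],\qquad
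\Lambda\Gamma_1=\lambda_\sigma s^2=\lambda_\sigma\nu^2+O(1). \tag{16}
$$

*Proof of (a).* At $\phi_0$, exactly one component of $v$ vanishes, so $\beta(\phi_0)\ne0$. After shifting the arc by a multiple of $\pi$, we may assume $\phi_0>\phi_*$ and $\beta(\phi_0)>0$.

Fix $\beta_0>0$ and $0<\delta<\phi_1-\phi_0$ with $\beta\ge2\beta_0$ on $[\phi_0,\phi_0+\delta]$. Take $\varrho_0$ so large that $\eta\le\beta_0$ for all four choices of $(\sigma,\varsigma)$. Variation of constants in (15) gives

$$
z(\phi_1)e^{-\Lambda\Gamma_1+\sigma\kappa(\phi_1-\phi_0)}
=z(\phi_0)+\Lambda\int_{\phi_0}^{\phi_1}We^{-\Lambda\Gamma(\phi)+\sigma\kappa(\phi-\phi_0)}\,d\phi .
$$

On $[\phi_0,\phi_0+\delta]$ we have $W\ge\beta_0$ and $\Gamma\le C(\phi-\phi_0)^2$. This part contributes at least $c\sqrt\Lambda$. On the rest of the arc, $W\ge-C$ and $\Gamma\ge c$, so the contribution is at least $-C\Lambda e^{-c\Lambda}$. For large $\nu$, it follows that

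$$
z(\phi_1)\ge c\sqrt\Lambda\,e^{\Lambda\Gamma_1}.
$$

Together with (13) and (16), this proves (a).

*Proof of (b).* Here $\chi_+\le0\le\chi_-$, so $\lambda_+\le\gamma\Delta/(2J_3)\le\lambda_-$. The lower bound follows from (a).

For the upper bound, start on the upright branch with $u>0$ and $z=1$. Then $u\ge u_0$ for as long as the solution exists, so $\sigma=1$. Define the $\pi$-periodic function

$$
V(\vartheta)=\sup_{\phi\ge\vartheta}\int_\vartheta^\phi G.
$$

The mean of $G$ is nonpositive, so $\Gamma\le\Gamma_1$ on $[\phi_0,\infty)$. On $[\phi_1-\pi,\phi_1]$, the function $\Gamma$ decreases to a nondegenerate minimum at $\phi_0$ and then increases. On this interval, therefore,

$$
V(\vartheta)\le\max\{0,\ \Gamma_1-c(\vartheta-\phi_0)^2\}.
$$

The integral of $e^{\Lambda V}$ over one period is thus at most $\pi+C\Lambda^{-1/2}e^{\Lambda\Gamma_1}$.

If $z(\phi)>1$, integrate (15) from the last angle at which $z=1$. Using $W\le C$ and summing over periods, we get

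$$
z(\phi)\le e^{\Lambda\Gamma_1}+C\Lambda\int_{-\infty}^{\phi}e^{\Lambda V(\vartheta)-\kappa(\phi-\vartheta)}\,d\vartheta
\le C\sqrt\Lambda\,e^{\Lambda\Gamma_1}.
$$

So the solution stays in a compact subset of the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Its forward limit set contains a solution defined on all of $\mathbb R$ with the same bound. Lemma 3.1, (13) and (16) complete the proof of (b).

*Proof of (c).* Now both $\chi_+$ and $\chi_-$ are positive. The mean of $\Lambda G-\sigma\kappa$ equals $\frac12\Lambda\chi_+(1-s_*^2/s^2)$ for $\sigma=1$, and exceeds $\frac12\Lambda\chi_-$ for $\sigma=-1$. For large $\varrho$, both are at least $a\Lambda$, with $a>0$ independent of $\varrho$ and of $\nu\ge\nu_1$.

The function $Y(\phi)=\exp\big(-\Lambda\int_0^\phi(G-\chi_\sigma/2)\big)$ is positive and $\pi$-periodic. By (15),

$$
(Yz)'\ge\Lambda Y\Big(\beta-\eta+az+\frac1{2z}\Big)\ge\Lambda Y\big(\beta-\eta+\sqrt{2a}\big).
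$$

The product $Y\beta$ changes sign under a shift by $\pi$, so its integral over $2\pi$ vanishes. Take $\varrho_1$ so large that $\eta<\sqrt{2a}$. Then $Yz$ gains at least a fixed positive amount whenever $\phi$ increases by $2\pi$. Hence $z$ is unbounded, and by (13) so is the thrust. ∎

**Remark 2.** For a symmetric airframe, no reference has a worse exponent than the circle. Let $s=s(x_d)$, and let $B$ bound $|f_d|,|p|,|\dot p|$. In Lemma 3.2 we have $\mu_\sigma=0$ and, by (8), $|H_\sigma(\omega)|\le\lambda_+s^2/2$. The quantity $Z=|r|\exp(-H_\sigma(\omega)-\lambda_+s^2/2)$ thus satisfies $Z\le|r|\le Ze^{\lambda_+s^2}$. By (11), $Z$ decreases whenever it exceeds a polynomial in $B$. Taking a limit of solutions with $r(-j)=0$ as $j\to\infty$ gives

$$
T^*(x_d)\le\operatorname{poly}(B)\,e^{\lambda_+s(x_d)^2}.
$$

### D. An Error Floor for Every Controller

The quantity $T^*$ was defined by exact tracking. We now show that it also limits approximate tracking when the pitch has a finite slew rate. The statement concerns motions, so it covers every control law, including laws with memory or full preview.

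**Theorem 3.7.** Consider a vehicle (1)–(3), a periodic reference $x_d$, and a thrust limit $0<\bar T<T^*(x_d)$. There is $c>0$, depending only on these data, with the following property. For every $L\ge1$, every motion on $[0,\infty)$ whose thrusts are $L$-Lipschitz and bounded by $\bar T$ satisfies

$$
\limsup_{t\to\infty}|x(t)-x_d(t)|\ge cL^{-4}.
$$

**Proof.** Suppose not. Then there is a sequence of such motions, with slew limits $L\ge1$ and limiting errors at most $\varepsilon>0$, for which $\varepsilon L^4\to0$. Constants below are uniform along this sequence, and $\|\cdot\|$ is the supremum norm on $\mathbb R$.

Put $e=x-x_d$. By (6), $\limsup|\Omega|\le C$. Since $e$ and $\ddot e$ are bounded, so is $\dot e$. Shifting time by multiples of the period and applying the Arzelà–Ascoli theorem, we may assume that each motion is defined on $\mathbb R$, with the same input bounds and with

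$$
\|e\|\le\varepsilon,\qquad \|\Omega\|\le C.
$$

By (1), both $\ddot e$ and $\ddot q$ are bounded and $CL$-Lipschitz, where $q=Re_3$.

Let $\delta=(\varepsilon/L)^{1/5}$. Then $L\delta\to0$ and $\varepsilon/\delta^2=L\delta^3$. Fix a smooth compactly supported kernel with integral one and vanishing first and second moments. Let $\varphi_\delta$ be its rescaling to width $\delta$. Two integrations by parts give

$$
\|\ddot e\|\le\|\varphi_\delta*\ddot e\|+CL\delta\le C\varepsilon/\delta^2+CL\delta\to0.
$$

Now $m\ddot e=fq-F_d$, and $f$ is continuous. Along a subsequence, it follows that $f\to\varsigma f_d$ and $q\to\varsigma q_d$ uniformly, for one sign $\varsigma$.

To obtain convergence of the torques, put $y=F_d\times q$. Then

$$
\varsigma y=m\,q_d\times\ddot e+(\varsigma-f/f_d)\,y .
$$

Convolving and integrating by parts gives $\|\varphi_\delta*y\|\le C\varepsilon/\delta^2+o(1)\|y\|$. Since $\ddot y$ is $CL$-Lipschitz, the moment conditions give $\|y-\varphi_\delta*y\|\le CL\delta^3$. Hence $\|y\|\le CL\delta^3$. Central differences with step $\delta$ now yield

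$$
\|\dot y\|\le C\|y\|/\delta+CL\delta^2\to0,\qquad
\|\ddot y\|\le C\|y\|/\delta^2+CL\delta\to0.
$$

From the identity

$$
q=\varsigma\sqrt{1-|y|^2/f_d^2}\;q_d+(y\times q_d)/f_d
$$

we conclude that $q\to\varsigma q_d$ uniformly, together with two derivatives.

Along a further subsequence, $R$ and $\Omega$ converge locally uniformly. The formula

$$
R^T\ddot q=\dot\Omega\times e_3+\Omega\times(\Omega\times e_3)
$$

shows that $\dot\omega$ does too. By (1) and (4), so do $M_h$ and all three thrusts. We may therefore pass to the limit in (1)–(2), including the quadratic terms of $M_3$. The limit is a motion on $\mathbb R$ with $x\equiv x_d$ and $|T_i|\le\bar T$. This contradicts $\bar T<T^*(x_d)$. ∎

**Remark 3.** The threshold $T^*(x_d)$ is exact. For any larger thrust limit, there is by definition a motion with zero error. Its spin is bounded by (6), and its thrusts are Lipschitz by (9), (10) and (4).

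For the references in Theorems 3.5(b) and 3.6(c), the error floor holds for every finite $\bar T$. On those references, no controller with bounded, slew-limited pitch can replace the small neighborhood in [1] by convergence to zero.

**Remark 4.** To exclude a motion with $|T_i|\le\bar T$, we need the quadratic drag law only on $[-\bar T,\bar T]$. The thrust and error bounds therefore do not require that law to hold outside the range of the actuators.

## IV. Numerical Example

We evaluate (7) for an illustrative small vehicle. The values are chosen to show scale and do not come from measurements or simulations. In SI units, take

$$
d=0.12,\quad c_2=0.005,\quad J_1=J_2=0.006,\quad J_3=0.01,
$$

with the drag coefficients $k_h=0.7\times10^{-4}$ and $k=1.4\times10^{-4}$ of [1].

If $J_{12}=5\times10^{-4}$, the moments about the two arms are $0.0065$ and $0.0055$. Then $\chi=2\times10^{-5}$ and $s_*\approx9.0$ rad/s. A modest imbalance thus puts the limit at about one and a half turns of the thrust axis per second.

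If $J_{12}=0$, then $s_*=\infty$ and $\lambda_+\approx8.7\times10^{-4}\ \mathrm{s}^2$. The exponent $\lambda_+\nu^2$ reaches one only near $34$ rad/s. For a vehicle of this size, the turn-rate limit caused by imbalance appears at much lower rates than the exponential cost.

## V. Concluding Remarks

For constant-speed variable pitch rotors, the spin that is given up after a failure decides which trajectories can still be followed exactly. Under assumption (3), every airframe falls into one of two cases. Either there is a finite, sharp turn-rate limit, or every reference can be followed but large, fast circles cost thrust of order $\nu^3e^{\lambda_+\nu^2}$. Formula (7) shows how to raise the limit, for example by adding yaw drag or by balancing the moments of inertia about the two arms.

We have not decided the case $s(x_d)=s_*$. Nor have we treated a thrust axis that is not a principal axis, as in the perturbed inertia matrix simulated in [1]. Finally, we do not claim that the exponent in $L^{-4}$ is optimal, and Theorem 3.7 does not exclude arbitrarily accurate tracking when the slew rate is unlimited.
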